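# How Much Human Expertise Can an Audit Certify? A Minimax Staircase for Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit can reveal that a human expert uses information missing from the recorded features. Deciding whether to keep the expert requires knowing what that information is worth. We study lower confidence bounds on the squared error that access to her forecasts saves over the best possible algorithm. The bounds must hold for every feature distribution on $[0,1]^d$ and every bounded outcome. They may assume only that the law of the forecast is Lipschitz in the features, with a known constant.

For weak expertise of size $\varepsilon$ and asymptotically continuous shape, we determine the exact fraction of this value that can be certified from $n=\varepsilon^{-\gamma}$ cases. The fraction is taken in the worst case over nearly bounded, locally flat feature densities with a given profile. Apart from the jump points, which we leave open, it is a staircase in $\gamma$. Its $m$-th step lies at
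$$\gamma_m=\max\Big\{2,\ \frac{md+2}{m+1},\ \frac{2md}{2m+1}\Big\},$$
and its height is one minus a Christoffel function of the profile. A single procedure, valid in finite samples, attains every step.

In the same worst-case sense, three tasks separate. For $d>6$, expertise can be detected polynomially sooner than any fraction of its value can be certified. For every $d$, nearly all of the value can be certified polynomially sooner than a learned correction can deliver any fraction of it to every algorithm.

## 1 Introduction

Hospitals, courts and lenders must decide which predictions to leave to people. Alur et al. (2023) proposed an audit to inform that decision. Their **ExpertTest** pairs cases whose recorded features nearly coincide, exchanges the expert's forecasts within pairs, and checks whether accuracy falls. If it does, the expert appears to know something that the features do not. The test needs the expert's behavior to vary smoothly with the features, and it needs no model of the outcome. It can be run even when only a tiny share of the cases have a near twin.

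A rejection does not say whether the expert is worth her cost. That depends on the size of her contribution across the whole population, including the cases that were never paired. We therefore ask:

> *Of the value that an expert adds to the best algorithm, how much can be proved from $n$ cases?*

**An illustration: pairs do not reveal whom they represent.** Suppose that patients fall into $K$ equally likely groups of look-alikes, and that a physician is informative within every group. Pairs begin to appear at $n\approx K^{1/2}$.

Now consider a second hospital, where a fraction $s$ of the patients are crowded into $s^2K$ groups and the physician is informative only there. The remaining patients are spread too thinly to be paired. For them, the physician responds to features that also predict the outcome, which looks like expertise when cases are seen one at a time.

In both hospitals two random patients match with probability $1/K$, and swapping their forecasts has the same effect. Yet the second physician is worth only $s$ times as much as the first. The difference first shows in the frequency of *triples*, which is $1/(sK^2)$ instead of $1/K^2$. Triples require $n\approx K^{2/3}$. When groups have unequal sizes, triples remove only part of the ambiguity, quintuples remove more, and so on.

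**Contributions.** We turn this illustration into a sharp theorem for squared error.

We introduce **TupleAudit**, a lower confidence bound on the expert's value that is valid in finite samples under a consequence of the smoothness assumption of Alur et al. (Theorem 1). For the local alternatives of Section 4, we compute a fraction of the value that it certifies, and prove that no valid procedure guarantees more (Theorem 2). Both the positions and the heights of the steps are exact.

We then locate the thresholds for detecting expertise and for exploiting it (Theorem 3). Alur et al. conjectured that auditing is tightly connected to learning to use the expert. When learning means finding one correction that improves every algorithm, the two have different sample exponents.

The closest earlier work on our target is the floodgate method of Zhang and Janson (2020). It bounds the same quantity when the conditional law of the forecast is known or accurately estimated. Our staircase lies entirely below the sample size needed to learn a Lipschitz law to accuracy $\varepsilon$. Our tools draw on collision counting and moment matching from distribution testing, as we discuss in Appendix A.

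**Organization.** Section 2 defines the problem and Section 3 the audit. Section 4 states the results, Section 5 evaluates them for nine features, and Section 6 discusses their scope. Proofs are in Appendices B–E.

## 2 Setup and question of interest

We observe $n$ independent copies of $(X,Y,\hat Y)\sim P$. The features $X$ lie in $[0,1]^d$. The outcome $Y$ and the expert's forecast $\hat Y$ lie in $[-1,1]$.

Fix a known $C>0$. Let $\mathcal P$ be the set of laws for which some version $Q$ of the conditional law of $\hat Y$ satisfies
$$\int\big|Q(d\hat y\mid x)-Q(d\hat y\mid x')\big|\le C\|x-x'\|_2\qquad\text{for all }x,x'.\tag{1}$$
The likelihood-ratio condition of Alur et al., with constant $C/2$, implies (1). The class $\mathcal P$ restricts neither the law of $X$ nor the law of $Y$ given $(X,\hat Y)$.

Write $D=\mathbb E[Y\mid X,\hat Y]-\mathbb E[Y\mid X]$. The **value** of the expert is
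$$V(P)=\mathbb E[D^2]=\min_f\mathbb E(Y-f(X))^2-\min_{f'}\mathbb E(Y-f'(X,\hat Y))^2,$$
with minima over all measurable functions. The null hypothesis of Alur et al. is $H_0:Y\perp\!\!\!\perp\hat Y\mid X$. It implies $V=0$, and for binary outcomes it is equivalent to $V=0$.

Fix $\alpha\in(0,1)$. A **valid audit** is a possibly randomized statistic $L$ such that
$$\mathbb P_P\big(L>V(P)\big)\le\alpha\qquad\text{for every }P\in\mathcal P.$$

**Goal.** Find the largest ratio $L/V$ that a valid audit can guarantee.

We also consider the downstream task. A **correction** $\psi$ takes the features, an algorithm's prediction and the expert's forecast, and returns a new prediction. Its guaranteed gain is
$$G(\psi,P)=\inf_{f:[0,1]^d\to[-1,1]}\mathbb E\Big[(Y-f(X))^2-\big(Y-\psi(X,f(X),\hat Y)\big)^2\Big].$$
Taking $f=\mathbb E[Y\mid X]$ shows that $G\le V$.

## 3 TupleAudit: a confidence bound for the value of expertise

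**A lower bound from any weighting.** Let $\phi$ and $g$ be bounded functions. Put $Z=\phi(X,\hat Y)$ and $R=Z-\mathbb E[Z\mid X]$. Expanding $\mathbb E(D-g(X)R)^2\ge0$ gives
$$V\ge\mathbb E\big[2g(X)YR-g(X)^2R^2\big].\tag{2}$$
This is the quadratic form of the floodgate inequality (Zhang and Janson, 2020).

**Weights that the data can evaluate.** Divide the feature space into small cells with probabilities $\mu_j$. A cell enters the population average (2) with weight $\mu_j$, but it enters an average over matched $k$-tuples with weight $\mu_j^k$. The individual $\mu_j$ cannot be estimated when most cells contain no observation.

We therefore take $g=\sum_{i=1}^m g_i\mu_j^i$ on cell $j$. Although this function is unknown, the first term of (2) can be estimated from tuples of sizes $2,\dots,m+1$. The second can be estimated from tuples of sizes $3,\dots,2m+1$. The polynomial has no constant term because a single case admits no swap.

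**TupleAudit.** Let $n\ge8$, $\ell=\lceil\log_2n\rceil$ and $\alpha'=\alpha/(4\ell^4)$.

1. Cut each axis of $[0,1]^d\times[-1,1]$ into $2^{j_0}$ equal intervals, where $j_0$ is the largest integer that yields at most $\ell$ *boxes*. Let $\Phi$ be the set of $[-1,1]$-valued functions that are constant on each box.

2. For each $h\in\{2^{-j_0},\dots,2^{-\ell}\}$, divide $[0,1]^d$ into dyadic *cells* of side $h$. Let $N_h$ be the largest number of observations in one cell.

3. For $2\le k\le\ell$ and $\phi\in\Phi$, put $z_i=\phi(x_i,\hat y_i)$. Define $\hat M_k$, $\hat C_k(\phi)$ and $\hat S_k(\phi)$ by averaging over ordered $k$-tuples of distinct indices. Each tuple contributes the indicator that its $k$ feature vectors share a cell, multiplied respectively by
$$1,\qquad \tfrac12(y_{i_1}-y_{i_2})(z_{i_1}-z_{i_2}),\qquad\tfrac12(z_{i_1}-z_{i_2})^2.$$

4. Set
$$r_k=\frac1{\alpha'}\Big(\frac{2N_h+8\log(1/\alpha')+k}{n}\Big)^k,\qquad\rho_k=\sqrt{\hat M_kr_k}+r_k,$$
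$$e_k=\ell^2\rho_k+C\sqrt d\,h\,(\hat M_k+\rho_k).$$

5. Let $L^\star$ be the supremum, capped at $1$, of
$$2\sum_{i=1}^m\Big(g_i\hat C_{i+1}(\phi)-|g_i|e_{i+1}\Big)-\sum_{i,i'=1}^m\Big(g_ig_{i'}\hat S_{i+i'+1}(\phi)+|g_ig_{i'}|e_{i+i'+1}\Big)\tag{3}$$
over $h$, $\phi\in\Phi$, $1\le m\le(\ell-1)/2$ and $g\in\mathbb R^m$.

The kernel of $\hat C_k$ is one quarter of the increase in squared error caused by swapping $z_{i_1}$ and $z_{i_2}$. Thus $\hat C_2$ is a version of the ExpertTest statistic, and larger tuples tell us whom its pairs represent.

## 4 Results

Validity requires nothing beyond (1).

**Theorem 1 (Validity of TupleAudit).** *For every $n\ge8$ and $P\in\mathcal P$, we have $\mathbb P_P(L^\star>V(P))\le\alpha$. In particular, rejecting $H_0$ when $L^\star>0$ is a test of level $\alpha$ on $\mathcal P$.*

**Generative model.** To measure power, fix $\gamma>0$ and put $\varepsilon=\varepsilon_n=n^{-1/\gamma}$. Let $\pi$ be a probability measure on $(0,1]$. We call $P_n\in\mathcal P$ a **$(\gamma,\pi)$-sequence** if the following conditions hold.

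- **(G1) Expertise has size $\varepsilon$ and a continuous shape.** We have $\liminf V(P_n)/\varepsilon^2>0$, and for some continuous $\beta$,
$$\big\|D-\varepsilon\big(\beta(X,\hat Y)-\mathbb E[\beta(X,\hat Y)\mid X]\big)\big\|_{L^2(P_n)}=o(\varepsilon).$$

- **(G2) The feature density is nearly bounded and locally flat.** It equals $c_nw_n(x)$, where $0\le w_n\le1$ and eventually $c_n\le\log n$. The oscillation of $w_n$ within distance $\varepsilon$ of $X$ tends to zero in probability.

- **(G3) The profile is $\pi$.** Under the probability measure $D^2\,dP_n/V(P_n)$, the law of $w_n(X)$ converges weakly to $\pi$.

The profile records how the expert's value is divided between crowded and sparse regions of the feature space. The function $\mathbb E[Y\mid X]$ may be arbitrarily rough.

For $m\ge0$, define
$$F_m(\pi)=1-\min\Big\{\int u^2\,d\pi:\ u\text{ a polynomial},\ \deg u\le m,\ u(0)=1\Big\}.\tag{4}$$
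The minimum is the Christoffel function of $\pi$ at zero. For $m\ge1$, put
$$\gamma_m=\max\Big\{2,\ \frac{md+2}{m+1},\ \frac{2md}{2m+1}\Big\}.$$

**Theorem 2 (The staircase).** *Fix $d$, $C$, $\alpha$, $\gamma$ and $\pi$.*

*(a) Let $m\ge1$ and $\gamma>\gamma_m$. For every $(\gamma,\pi)$-sequence and every $\delta>0$,*
$$\mathbb P_{P_n}\big(L^\star\ge(F_m(\pi)-\delta)V(P_n)\big)\to1.$$

*(b) Let $m\ge0$ and $\gamma<\gamma_{m+1}$. For any valid audits $L_n$, there is a $(\gamma,\pi)$-sequence with binary $Y$ and $\hat Y$ such that, for every $\delta>0$,*
$$\limsup_{n\to\infty}\ \mathbb P_{P_n}\big(L_n>(F_m(\pi)+\delta)V(P_n)\big)\le\alpha.$$

The certifiable fraction is therefore zero below $\gamma_1$, and exactly $F_m(\pi)$ between $\gamma_m$ and $\gamma_{m+1}$. TupleAudit does not know $\gamma$, $\pi$ or $\beta$, while the audits in (b) may depend on $\gamma$ and $\pi$. The laws used to prove (b) also satisfy the likelihood-ratio condition of Alur et al., so assuming that stronger condition does not help.

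The first heights are $F_0=0$ and $F_1=(\int w\,d\pi)^2/\int w^2\,d\pi$. Taking $u=(1-w)^m$ shows that $F_m\to1$. On the other hand, $F_m<1$ whenever the support of $\pi$ has more than $m$ points. For $d>2$ and infinite support, there are thus infinitely many steps, and they accumulate at $\gamma=d$. For $d\le2$ they merge into one jump at $\gamma=2$.

The terms of $\gamma_m$ have separate causes. The second term gives about $\varepsilon^{-2}$ matched tuples of size $m+1$, enough to measure the effect of swapping. The third gives a growing number of tuples of size $2m+1$, enough to rule out a small, crowded subpopulation.

Our last result places the two neighboring tasks on the same scale.

**Theorem 3 (Detecting and using expertise).**

*(a) Let $\gamma_{\rm det}=\max\{2,(d+2)/2\}$. If $\gamma>\gamma_{\rm det}$, then $\mathbb P_{P_n}(L^\star>0)\to1$ along every $(\gamma,\pi)$-sequence. If $\gamma<\gamma_{\rm det}$, then for every $\pi$, any tests of $H_0$ with level $\alpha$ on $\mathcal P$ have limiting power at most $\alpha$ along some $(\gamma,\pi)$-sequence.*

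*(b) If $\gamma>d+2$, there are corrections $\hat\psi_n$, computed from the sample and $\gamma$, such that $G(\hat\psi_n,P_n)/V(P_n)\to1$ in probability along every $(\gamma,\pi)$-sequence. If $\gamma<d+2$, then for any learned corrections there is a $(\gamma,\pi)$-sequence, with $\pi$ the point mass at $1$, along which $\mathbb P_{P_n}(G(\hat\psi_n,P_n)>\delta V(P_n))\to0$ for every $\delta>0$.*

## 5 A case study: nine features

The triage study of Alur et al. uses nine patient characteristics. The table evaluates our theorems at $d=9$. It is a calculation within the model and does not reanalyze their data.

We show two profiles. The first is uniform on $(0,1]$, for which the Legendre polynomials give $F_m=1-(m+1)^{-2}$. The second is the law of $\exp(-\|\xi\|^2/2)$ for a standard Gaussian $\xi\in\mathbb R^9$. It describes density values spread like those of a Gaussian, and its $i$-th moment is $(i+1)^{-9/2}$.

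| Exponent $\gamma$ | What can be guaranteed | Fraction, uniform | Fraction, Gaussian |
|---|---|---|---|
| below $5.5$ | nothing | $0$ | $0$ |
| $5.5$ to $6$ | detection from pairs | $0$ | $0$ |
| $6$ to $7.2$ | a bound from triples | $0.75$ | $0.27$ |
| $7.2$ to $54/7$ | a bound from quintuples | $0.89$ | $0.41$ |
| $54/7$ to $9$ | further steps | rising to $1$ | rising to $1$ |
| $9$ to $11$ | certification of the full value | $1$ | $1$ |
| above $11$ | delivery of the full value to every algorithm | $1$ | $1$ |

In the second row a valid test rejects with probability tending to one, yet no valid audit is guaranteed to certify even one percent of the expert's value.

## 6 Discussion and limitations

An audit based on a few close pairs does not assume that the outcome is smooth. Reading an effect size from those pairs does assume that they are representative. Theorem 2 gives the minimax cost of checking that assumption from the data.

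The converse is a worst-case statement. Its feature densities vary on a scale slightly larger than $\varepsilon$, and in one case their supports have slowly vanishing volume. More may be certifiable when the density is known, smooth or bounded below. We do not treat the critical exponents themselves, and the constants in TupleAudit are chosen for ease of proof. Maximizing (3) over fewer candidates preserves validity and reduces computation.

Our results concern squared error and a known Lipschitz constant. Outcomes must be observed and unaffected by the forecast. A gain in squared error need not change any decision (Shah, Mandal and Azhar, 2026). Finally, Theorem 3(b) concerns corrections that help every algorithm. It does not rule out improving a particular algorithm with fewer cases.

## Appendix A. Additional related work

**Expertise and conditional independence.** Alur, Raghavan and Shah (2024) quantify an expert's gain over a specified class of predictors, given a multicalibrated partition. Our benchmark is every measurable predictor, so some assumption like (1) is necessary (Shah and Peters, 2020).

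Canonne et al. (2018), Neykov et al. (2021), Kim et al. (2022) and Chen et al. (2026) study tests of conditional independence. The exponent $(d+2)/2$ agrees with the rate of Robins et al. (2009) for bilinear functionals, evaluated at nuisance smoothness $1$ and $0$. We borrow their device of perturbing two regressions with common random signs. The concern that matched cases may be unrepresentative goes back at least to Rosenbaum and Rubin (1985).

**Collisions and moments.** Batu and Canonne (2017) use double and triple collisions to test uniformity on an unknown support, where the exponent $2/3$ also arises. Kong and Valiant (2018) use polynomial approximation to estimate explained variance in linear models from too few samples to learn them. Matching the moments of Poisson mixtures is a standard route to lower bounds (Raskhodnikova et al., 2009; Wu and Yang, 2019). The Christoffel function's role as a maximal point mass is classical (Karlin and Studden, 1966). Lemmas 3 and 4 are versions of these last two known facts.

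## Appendix B. Proof of Theorem 1

We state auxiliary lemmas where they are needed and prove them in Appendix E. For a fixed $h$, write $M_k=\sum_j\mu_j^k$ and $\mu_*=\max_j\mu_j$.

**Lemma 1.** *Average a kernel over ordered $k$-tuples of distinct observations. If its absolute value is at most the indicator that all $k$ share a cell, then the average has variance at most $M_k(\mu_*+k/n)^k$.*

**A simultaneous confidence event.** Expand $\phi$ in box indicators. Then $\hat C_k(\phi)$ is a combination of at most $\ell$ fixed statistics covered by Lemma 1, with coefficients in $[-1,1]$. Likewise, $\hat S_k(\phi)$ is such a combination of at most $\ell^2$ statistics.

By Chebyshev's inequality, each of these statistics, and $\hat M_k$, is within $\sqrt{M_k(\mu_*+k/n)^k/\alpha'}$ of its mean, except with probability $\alpha'$. A Chernoff bound for the heaviest cell gives $n\mu_*\le2N_h+8\log(1/\alpha')$, also except with probability $\alpha'$. The total number of events is at most
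$$(\ell+1)(\ell-1)(1+\ell+\ell^2)+\ell+1\le4\ell^4.$$
They therefore all hold with probability at least $1-\alpha$. Assume that they do.

Every deviation is now at most $\sqrt{M_kr_k}$. The inequality $M_k-\sqrt{M_kr_k}\le\hat M_k$ implies $\sqrt{M_k}\le\sqrt{\hat M_k}+\sqrt{r_k}$. Hence every deviation is at most $\rho_k$.

**From cells to the population.** Let $\mathbb E_j$ denote expectation given that $X$ is in cell $j$, and similarly for variances and covariances. Then
$$\mathbb E\hat C_k(\phi)=\sum_j\mu_j^k\operatorname{Cov}_j(Y,Z),\qquad\mathbb E\hat S_k(\phi)=\sum_j\mu_j^k\operatorname{Var}_j(Z).$$
Within a cell, $\phi$ depends only on $\hat y$. By (1), $\mathbb E[Z\mid X]$ varies there by at most $C\sqrt d\,h$. Consequently,
$$\big|\operatorname{Cov}_j(Y,Z)-\mathbb E_j[YR]\big|\le C\sqrt d\,h,\qquad0\le\operatorname{Var}_j(Z)-\mathbb E_j[R^2]\le C^2dh^2.\tag{5}$$
Thus $\hat C_k(\phi)$ is within $e_k$ of $\sum_j\mu_j^k\mathbb E_j[YR]$, and $\hat S_k(\phi)$ is within $e_k$ of its mean.

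Writing $g(j)=\sum_ig_i\mu_j^i$, we conclude that (3) is at most
$$\sum_j\mu_j\Big(2g(j)\,\mathbb E_j[YR]-g(j)^2\operatorname{Var}_j(Z)\Big).$$
By (5) and (2), this is at most $V$. The bound holds simultaneously for all $h$, $\phi$, $m$ and $g$. ∎

## Appendix C. Proof of Theorem 2

### C.1 TupleAudit attains each step

Call a quantity *negligible* if it is $O_P(n^{-c})$ for some $c>0$. Multiplication by a power of $\log n$ preserves this property.

**Choosing the cell width.** If $\gamma\le d$, let $h$ be the largest power of two at most $\varepsilon^{1+\eta}$, for a small $\eta>0$. If $\gamma>d$, let it be the largest power of two at most $n^{-1/d}$. For large $n$, the audit considers this width. Put $\lambda=nh^d\le1$.

Since $\gamma>\gamma_m$, we can choose $\eta$ so that each of
$$\frac h\varepsilon,\qquad\frac1{n\lambda^m\varepsilon^2},\qquad\frac1{n\lambda^{2m}}\tag{6}$$
is negligible. When $\gamma\le d$, the required inequalities are $(m+1)\gamma>md(1+\eta)+2$ and $(2m+1)\gamma>2md(1+\eta)$. When $\gamma>d$, we have $\lambda\asymp1$, and $\gamma>2$ suffices.

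**Bounding the errors.** Put $v=c_nh^d$. A density on the unit cube has supremum at least one, so $\lambda/n\le v\le(\log n)/n$. Also $\mu_*\le v$ and $M_k\le v^{k-1}$.

Markov's inequality gives $\hat M_k=O_P(v^{k-1})$. A Chernoff bound and a union bound over cells give $N_h=O_P(\log n)$. Finally, $n^{-k}\le v^{k-1}/(n\lambda^{k-1})$. By Lemma 1, for $k\le2m+1$, both $e_k$ and the sampling errors of $\hat C_k$ and $\hat S_k$ are
$$O_P\Big((\log n)^{O(1)}\,v^{k-1}\big[h+(n\lambda^{k-1})^{-1/2}\big]\Big).\tag{7}$$
By (6), this is a negligible multiple of $\varepsilon v^{k-1}$ for $k\le m+1$. It is a negligible multiple of $v^{k-1}$ for $k\le2m+1$.

**Choosing the polynomial.** Let $u$ attain the minimum in (4), and write $p(w)=1-u(w)=\sum_{i=1}^mp_iw^i$. The boxes shrink, so we can choose $\phi\in\Phi$ converging uniformly to $\beta/\|\beta\|_\infty$. Take
$$g_i=\varepsilon\|\beta\|_\infty\,p_i\,v^{-i}.$$
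The corresponding weight is $g(x)=\varepsilon\|\beta\|_\infty p(\bar w(x))$, where $\bar w(x)=\mu_j/v$ is the average of $w_n$ over the cell containing $x$. By (5) and (7), the expression (3) equals
$$\mathbb E\big[2g(X)DR-g(X)^2R^2\big]+o_P(\varepsilon^2).$$

Condition (G2) gives $\bar w(X)-w_n(X)\to0$ in $L^2$. Together with (G1), this gives $\|g(X)R-p(w_n(X))D\|_{L^2}=o(\varepsilon)$. By (G3), the expression (3) is therefore
$$V(P_n)\Big(\int(2p-p^2)\,d\pi+o_P(1)\Big).$$
Since $2p-p^2=1-u^2$, the integral is $F_m(\pi)$. This proves part (a).

### C.2 A family of hard instances

Fix a small $\eta>0$. Let $h=1/\lfloor\varepsilon^{\eta-1}\rfloor$ and $K=h^{-d}$. Inside each of the $K$ grid cubes of side $h$, place a concentric cube of side $h/2$, called an *island*.

Each island receives a *type* $(w,A,B,T)$, with $w\ge0$ and $|B|\le1/2$. The feature $X$ selects an island with probability proportional to $w$ and is uniform on it. Given $X$, the labels $\hat y,y\in\{\pm1\}$ have probabilities
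$$\tfrac14\big[1+\varepsilon A\hat y+By+\varepsilon(AB+T)\hat yy\big].\tag{8}$$
On this island, $\mathbb E[\hat Y\mid X]=\varepsilon A$ and $\operatorname{Cov}(Y,\hat Y\mid X)=\varepsilon T$. Hence
$$D=\frac{\varepsilon T}{1-\varepsilon^2A^2}(\hat Y-\varepsilon A),\qquad\mathbb E[D^2\mid X]=\frac{\varepsilon^2T^2}{1-\varepsilon^2A^2}.\tag{9}$$

Suppose the types come from a fixed finite set. Then (8) is a probability law for large $n$. Islands are at least $h/2$ apart and $\varepsilon/h\to0$, so the expert's mean extends to the cube with magnitude $O(\varepsilon)$ and Lipschitz constant $o(1)$. Both (1) and the likelihood-ratio condition hold.

We draw types independently from a finitely supported prior with mean weight $\mathbb Ew>0$. If all weights vanish, an event of probability $o(1)$, we use a fixed law with independent $X$, $Y$ and $\hat Y$. The *Poisson sample* has an independent $\operatorname{Poisson}(\lambda w)$ number of observations from each island, where now $\lambda=2n/(K\,\mathbb Ew)$.

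**Lemma 2.** *Fix $F\ge0$. Suppose that for every small $\delta>0$ there are finitely supported priors $\nu_0,\nu_1$, independent of $n$ and with the same positive mean weight, such that:*

- *(P1) Under $\nu_1$, we have $w\le1$, $|T-1|\le\delta$, and $|\mathbb Ew^{i+1}/\mathbb Ew-\int w^i\,d\pi|\le\delta$ for $1\le i\le1/\delta$.*
- *(P2) Under $\nu_0$, we have $\mathbb E[wT^2]/\mathbb Ew\le F+\delta$.*
- *(P3) The total variation distance between the two Poisson samples tends to zero.*

*Then the conclusion of Theorem 2(b) holds with $F$ in place of $F_m(\pi)$. If $T=0$ under every $\nu_0$, then any level-$\alpha$ tests of $H_0$ have limiting power at most $\alpha$ along some $(\gamma,\pi)$-sequence.*

Fix $\delta$ and put $\Lambda=1-F_m(\pi)$. The mean of a bounded random vector lies in the convex hull of its range. Hence there is a finitely supported $\pi'$ on $(0,1]$ sharing the first $\max\{2m,\lceil1/\delta\rceil\}$ moments of $\pi$. In particular, $F_m(\pi')=F_m(\pi)$. Let $\pi''$ be the probability law proportional to $\pi'(dw)/w$.

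If $\gamma<\gamma_{m+1}$, then $\gamma$ is smaller than one of the three terms defining $\gamma_{m+1}$. We construct priors for each possibility.

### C.3 Too few observations

Suppose $\gamma<2$. Draw $w\sim\pi''$, and use type $(w,0,0,1)$ under $\nu_1$ and $(w,0,0,0)$ under $\nu_0$. Conditions (P1) and (P2) hold with $F=0$.

Given the weights, each observation contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence. By convexity, the total divergence is $O(n\varepsilon^2)\to0$, which gives (P3).

### C.4 Too few large tuples

Suppose $\gamma<(2m+2)d/(2m+3)$. We will move a fraction $\Lambda$ of the population to very light islands on which the expert is useless.

**Lemma 3.** *For every $\zeta>0$, there is a finitely supported nonnegative measure $\omega$ on $(0,\infty)$ whose total mass is within $\zeta$ of $1-\Lambda$, and whose moments of orders $1,\dots,2m+1$ are within $\zeta$ of those of $\pi'$.*

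**Approximately matching moments.** For a small $\zeta$, define two finite measures on types.

- The measure $\tilde\nu_1$ gives mass $\pi'(\{w\})/w$ to $(w,0,0,1)$.
- The measure $\tilde\nu_0$ gives mass $\omega(\{w\})/w$ to $(w,0,0,1)$. It also gives mass $\Lambda/(2\zeta)$ to each of the *light* types $(\zeta,2,\frac12,0)$ and $(\zeta,-2,-\frac12,0)$.

By (8), the four label intensities on an island are linear functions of
$$\mathbf z=w\,(1,\ A,\ B,\ AB+T).$$
The light types have $\mathbf z=\zeta(1,\pm2,\pm\frac12,1)$. Together they contribute exactly $\Lambda(1,0,0,1)$ to the first moment of $\mathbf z$, and $O(\zeta)$ to each higher moment. Lemma 3 therefore shows that the integrals of all monomials in $\mathbf z$ of degrees $1,\dots,2m+2$ agree under $\tilde\nu_0$ and $\tilde\nu_1$ up to $O(\zeta)$. The implied constant depends only on $m$.

**Making the match exact.** Consider the types with
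$$0<w<1,\qquad|A|<1,\qquad|B|<\tfrac12,\qquad|T-1|<\delta.$$
Their vectors $\mathbf z$ fill an open subset of $\mathbb R^4$, on which distinct monomials are linearly independent. We can therefore fix finitely many such types, independently of $\zeta$, whose vectors of monomials of degrees $1,\dots,2m+2$ form a basis.

On these types there is a signed measure $\xi=\xi_+-\xi_-$, of total variation $O_{\delta,m}(\zeta)$, with the same moments of those degrees as $\tilde\nu_0-\tilde\nu_1$. The measures $\tilde\nu_1+\xi_+$ and $\tilde\nu_0+\xi_-$ then match exactly.

Divide both by a common constant larger than their masses, and assign the remaining probability to the empty type $(0,0,0,1)$. This defines $\nu_1$ and $\nu_0$, whose mean weights agree. Under $\nu_0$,
$$\mathbb E[wT^2]/\mathbb Ew=1-\Lambda+O_{\delta,m}(\zeta).$$
Thus (P1) and (P2) hold with $F=F_m(\pi)$ once $\zeta$ is small.

**Lemma 4.** *Suppose two fixed, finitely supported priors give $\mathbf z$ the same moments of degrees $1,\dots,k$. As $\lambda\to0$, their Poisson samples on one island have total variation distance $O(\lambda^{k+1})$, uniformly in small $\varepsilon$.*

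Summing over islands, the distance in (P3) is
$$O(K\lambda^{2m+3})=O(n^{2m+3}/K^{2m+2}).$$
This tends to zero once $\eta$ is small enough that $(2m+3)\gamma<(2m+2)d(1-\eta)$.

### C.5 Too much noise in the swaps

Suppose $2\le\gamma<((m+1)d+2)/(m+2)$. This forces $d>2$ and $\gamma<d$, so $\lambda\to0$ for small $\eta$.

Let $u$ attain the minimum in (4) for $\pi'$. Its first-order conditions give
$$\int w^iu\,d\pi'=0\quad(1\le i\le m),\qquad\text{and hence}\qquad\int u\,d\pi'=\int u^2\,d\pi'=\Lambda.\tag{10}$$
Draw $w\sim\pi''$ and an independent fair sign $\sigma$. Use the types
$$\nu_1:\ (w,\ 0,\ \sigma/2,\ 1),\qquad\nu_0:\ (w,\ 2\sigma u(w),\ \sigma/2,\ 1-u(w)).$$
Condition (P1) is immediate. Condition (P2) follows from $\int(1-u)^2d\pi'=1-\Lambda$.

For (P3), list an island's observations in random order. Their positions carry no information. Under $\nu_1$, the probability of exactly $k$ observations with specified labels is
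$$\frac{\lambda^k}{4^kk!}\,\mathbb E\Big[e^{-\lambda w}w^k\prod_{i=1}^kH_i\Big],\qquad H_i=1+\tfrac12\sigma y_i+\varepsilon\hat y_iy_i\in[\tfrac14,2].$$
Under $\nu_0$, each $H_i$ is replaced by $H_i+2\varepsilon\sigma u(w)\hat y_i$.

Let $\kappa$ denote a sufficiently large constant, independent of $n$ and $k$. The expectation under $\nu_1$ is at least $\kappa^{-k-1}$. The two expectations agree for $k=0$. They also agree for $k=1$, because $\sigma$ has mean zero.

For $k\ge2$, expand the product in the added terms. The linear part equals $\mathbb E[e^{-\lambda w}w^ku(w)]$ times a factor of magnitude at most $\varepsilon\kappa^k$. The higher-order parts total at most $\varepsilon^2\kappa^k$ in magnitude. Taylor expansion and (10) give
$$\mathbb E[e^{-\lambda w}w^ku(w)]=\mathbb Ew\int e^{-\lambda w}w^{k-1}u\,d\pi'=O\big(\lambda^{(m+2-k)_+}\big).$$
The $\chi^2$ divergence on one island is therefore at most a constant times
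$$\sum_{k\ge2}\frac{(\kappa^3\lambda)^k}{k!}\Big(\varepsilon^2\lambda^{2(m+2-k)_+}+\varepsilon^4\Big)=O\big(\varepsilon^2\lambda^{m+2}+\varepsilon^4\lambda^2\big).$$

The islands are independent and $K\lambda\asymp n$, so (P3) follows if
$$\varepsilon^2n\lambda^{m+1}+\varepsilon^4n\lambda\to0.$$
The first term tends to zero for small $\eta$, by our assumption on $\gamma$. When $m=0$, it dominates the second. When $m\ge1$, we may assume that C.4 does not apply, so that $(m+1)d\le(m+\frac32)\gamma$. Combined with $(m+2)\gamma<(m+1)d+2$, this gives $\gamma<4$. The second term then tends to zero as well.

In all three cases Lemma 2 applies, which proves part (b). ∎

## Appendix D. Proof of Theorem 3

**Detection.** Suppose $\gamma>\gamma_{\rm det}$, and choose $h$ and $\phi$ as in C.1 with $m=1$. The first two quantities in (6) are negligible. The same calculation gives $e_2=o_P(\varepsilon v)$ and
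$$\hat C_2(\phi)=\frac{v\,V(P_n)}{\varepsilon\|\beta\|_\infty}\Big(\int w\,d\pi+o_P(1)\Big).$$
Hence $\hat C_2(\phi)>e_2$ with probability tending to one. On that event, (3) is positive for all sufficiently small $g_1>0$.

If $\gamma<\gamma_{\rm det}$, apply C.3, or C.5 with $m=0$. In both constructions $T=0$ under $\nu_0$, so the last assertion of Lemma 2 completes part (a).

**Learning a correction when $\gamma>d+2$.** Let $I$ be the vector of box indicators of $(X,\hat Y)$, and put $R=I-\mathbb E[I\mid X]$.

On half of the sample, estimate the conditional probability of each $\hat y$-interval by a histogram of width of order $n^{-1/(d+2)}$. For bounded responses with a Lipschitz regression, this estimator has mean squared error $O(n^{-2/(d+2)})$ under every feature law on the cube (Györfi et al., 2002, Theorem 4.3). We obtain a residual $\hat R=R+\Delta(X)$ for which $\|\Delta\|_{L^2}/\varepsilon$ is negligible.

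Define
$$J(\theta)=\mathbb E[2Y\theta^\top R-(\theta^\top R)^2]=V-\|D-\theta^\top R\|_{L^2}^2.$$
On the other half of the sample, let $\hat\theta$ maximize the empirical version of $J$, with $\hat R$ in place of $R$, over $\|\theta\|_\infty\le\varepsilon\ell$.

Each of the $O(\ell^2)$ coefficients of this quadratic is estimated within a negligible multiple of $\varepsilon$. The empirical objective is thus uniformly within $o_P(\varepsilon^2)$ of $J$. By (G1) and the continuity of $\beta$, the maximum of $J$ is $V-o(\varepsilon^2)$. Hence $J(\hat\theta)=V-o_P(\varepsilon^2)$.

Let $\hat\psi$ add $\hat\theta^\top\hat R$ to the algorithm's prediction. For any $f$, its gain is
$$J(\hat\theta)+2\,\mathbb E[(Y-f(X))\hat\theta^\top\Delta]-\mathbb E(\hat\theta^\top\Delta)^2=V-o_P(\varepsilon^2).$$
The error is uniform in $f$ because $|Y-f|\le2$.

**No correction when $\gamma<d+2$.** Use the islands of C.2 with equal weights, and put $q=\varepsilon^{1-\eta/2}$. For small $\eta$,
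$$\varepsilon/q\to0,\qquad q/h\to0,\qquad nq^2/K\to0.$$
Give each island a fair sign $\sigma$. Split it into $n^3$ equal pieces, and give each piece a fair sign $\tau$. All signs are independent. With $a=\sigma q$ and $b=\tau/2$, use the label law
$$\tfrac14[1+a\hat y+by+(ab+\varepsilon)\hat yy].$$
Every choice of signs gives a $(\gamma,\pi)$-sequence with $\pi$ the point mass at $1$, and $V=\varepsilon^2/(1-q^2)$.

Fix a correction and a point $x$, and write $\psi(x,0,\hat y)=s+t\hat y$. If $f(x)=b$, the conditional gain is at most $V$. If $f(x)=0$, it is at most
$$2\,\mathbb E[Y\psi\mid X=x]=\tau(s+t\sigma q)+2t\varepsilon.$$
Let $\Gamma(x)$ be this quantity clipped to $[-3V,V]$. Choosing the worse of the two predictions at each point shows that $G\le\int\Gamma\,dP_X$.

Let $\bar\Gamma(x)$ be the average of $\Gamma(x)$ over the four values of $(\sigma,\tau)$, holding $\psi$ fixed. We claim that
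$$\bar\Gamma(x)\le\frac{6V\varepsilon}{q-2\varepsilon}=o(V).\tag{11}$$

- If $|t|(q-2\varepsilon)\ge3V$, choose $\sigma$ with $|s+t\sigma q|\ge|t|q$, and choose $\tau$ opposite in sign to $s+t\sigma q$. This gives $\Gamma=-3V$. The other three values are at most $V$, so $\bar\Gamma\le0$.
- Otherwise $2|t|\varepsilon$ is at most the bound in (11). Clipping is $1$-Lipschitz, and the clipped values of any $z$ and $-z$ have a nonpositive sum. Averaging over $\tau$ proves (11).

It remains to show that a learned correction cannot exploit the signs. Draw two fresh points $X,X'$. With probability $1-o(1)$, they lie in different islands and all $n+2$ points lie in different pieces.

Given such features, $\tau(X)$ and $\tau(X')$ are independent of the data and of the island signs. Given also the island signs, the training labels are independent with laws $\frac14(1+\sigma q\hat y+\varepsilon\hat yy)$. Replacing $q$ by zero on the two fresh points' islands costs expected Kullback–Leibler divergence $O(nq^2/K)\to0$. By Pinsker's inequality, up to $o(1)$ in total variation, the four signs at $X,X'$ are independent fair signs, independent of the data and of $X,X'$.

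Since $|\Gamma-\bar\Gamma|\le4V$, it follows that
$$\mathbb E\Big(\int(\Gamma-\bar\Gamma)\,dP_X\Big)^2=\mathbb E\big[(\Gamma-\bar\Gamma)(X)\,(\Gamma-\bar\Gamma)(X')\big]=o(V^2).$$
Together with (11), this gives $\mathbb P(G>\delta_nV)\to0$ on average over the signs, for some $\delta_n\to0$. For each $n$, choose signs for which the probability is at most that average. ∎

## Appendix E. Proofs of auxiliary lemmas

**Proof of Lemma 1.** The variance is the average covariance between the kernels of two independently chosen index tuples. Disjoint tuples contribute zero. Tuples sharing $c\ge1$ indices contribute at most
$$\sum_j\mu_j^{2k-c}\le M_k\mu_*^{k-c}.$$
Such an overlap has probability at most $\binom kc(k/n)^c$. Summing over $c$ and applying the binomial theorem gives the bound. ∎

**Proof of Lemma 2.** Fix $\delta$. By the law of large numbers, the Poisson sample contains at least $n$ observations with probability tending to one. Given the types and the sample size, its observations in random order are independent draws from $P$. Thus (P3) also holds for samples of exactly $n$ observations.

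Under $\nu_0$, (9) and (P2) give $V\le(F+2\delta)\varepsilon^2$ with probability tending to one. Validity then gives
$$\mathbb P\big(L_n>(F+2\delta)\varepsilon^2\big)\le\alpha+o(1)$$
on average under $\nu_0$. By (P3), the same holds under $\nu_1$.

Under $\nu_1$, the empirical type frequencies converge to their probabilities. By (9) and (P1), for all large $n$ we can therefore select a realization $P_{n,\delta}$ such that:

- the probability in the last display is at most $\alpha+\delta$;
- $\|D-\varepsilon(\hat Y-\mathbb E[\hat Y\mid X])\|_{L^2}=O(\delta\varepsilon)$ and $V/\varepsilon^2=1+O(\delta)$;
- the density is $c_nw$, with $c_n\le2^{d+1}/\mathbb Ew\le\log n$;
- $X$ lies within $\varepsilon$ of an island's boundary with probability at most $\delta$;
- the first $\lfloor1/\delta\rfloor$ moments of $w(X)$ under $D^2dP/V$ are within $O(\delta)$ of those of $\pi$.

The implied constants are absolute. Let $\delta=\delta_n$ tend to zero sufficiently slowly. Convergence of moments on $[0,1]$ implies weak convergence, so $P_{n,\delta_n}$ is a $(\gamma,\pi)$-sequence with $\beta(x,\hat y)=\hat y$. It has the required property.

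If $T=0$, the law (8) factorizes and $H_0$ holds. The same argument, applied to a test's rejection event, proves the last assertion. ∎

**Proof of Lemma 3.** On polynomials of degree at most $2m+1$, define
$$\mathcal L(p)=\int p\,d\pi'-\Lambda p(0).$$
For $\deg u\le m$, definition (4) gives $\mathcal L(u^2)\ge0$, and clearly $\mathcal L(wu^2)\ge0$.

By the Markov–Lukács theorem, every polynomial of degree at most $2m+1$ that is nonnegative on $[0,\infty)$ is a sum of such terms (Karlin and Studden, 1966, Chapter V). Hence $\mathcal L$ is nonnegative on all these polynomials. By the separating hyperplane theorem, $\mathcal L$ lies in the closed convex cone generated by evaluations at points of $(0,\infty)$. Any sufficiently close finite nonnegative combination of evaluations gives $\omega$. ∎

**Proof of Lemma 4.** Given the type, the four label counts are independent Poisson variables with means $\lambda v_1,\dots,\lambda v_4$. Each $v_i$ is nonnegative and linear in $\mathbf z$, and $\sum_iv_i=w$. The probability of counts $(k_1,\dots,k_4)$ is
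$$\mathbb E\Big[\sum_{j\ge0}\frac{(-\lambda w)^j}{j!}\prod_{i=1}^4\frac{(\lambda v_i)^{k_i}}{k_i!}\Big].$$
The terms of total degree $s=j+\sum_ik_i$ depend only on the degree-$s$ moments of $\mathbf z$. They therefore cancel between the priors for $s\le k$.

By the multinomial theorem, the absolute values of all terms of degree $s$, summed over count vectors, total at most $(2\lambda w_{\max})^s/s!$, where $w_{\max}$ is the largest weight under either prior. Summing over $s>k$ gives $O(\lambda^{k+1})$. ∎
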